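# Random Sampling Auctions without Pricing Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The random sampling auctions of Balcan et al. [3, 4] reduce prior-free mechanism design to finding the best offer in a class. That problem is usually hard even to approximate. We show that the seller need not solve it. For any offer class and linear objective over an explicit type space, efficient truthful mechanism design is *equivalent* to an average-case certification problem, with nearly the same market size in both directions.

For bidders who each care about at most $k$ of $m$ items, we obtain a polynomial-time truthful auction that nearly matches the best item pricing with $\tilde O(m^{k/2})$ bidders. Preferences and supplies are otherwise arbitrary. The exponent $k/2$ can be improved if and only if it can be improved for refuting semirandom $k$-XOR formulas. For graph pricing, where beating $1/4$ of the optimum is Unique-Games-hard, the auction earns a $1-\epsilon$ fraction in polynomial time. Up to logarithmic factors, it needs no larger a market than the exponential-time auction.

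**Keywords:** Mechanism Design, Random Sampling Auctions, Limited Supply, Item Pricing, Refutation.

## 1 Introduction

Random sampling turns an algorithm into an auction: the seller computes a good offer for one random part of the market and makes it to the other part [13]. Balcan, Blum, Hartline and Mansour [3] showed that this works for general classes of offers under unlimited supply. Balcan, Devanur, Hartline and Talwar [4] extended it to limited supply, arbitrary preferences and any linear objective.

Both reductions need an algorithm that finds the best offer. The second paper closes by noting that this problem is mostly intractable and asking which cases can be solved. Later work has shown that even very simple cases are hard. In *graph pricing*, each bidder wants one pair out of $m$ items. The best known algorithm earns $1/4$ of the optimal profit [2], and under the Unique Games Conjecture this is optimal [22].

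The seller, however, only needs the payoff of the best offer, and may collect it by other means. We determine when this can be done efficiently. Call an algorithm a *certifier* if it maps a list of $N$ bids to a number such that

- on every list, the number is at least the payoff of the best offer, and
- on average over bids drawn independently from any prior, it is not much more than the Bayesian optimum for that prior.

The payoff of a good truthful auction is such a number. Our main theorem is the converse: any certifier can be turned into a good truthful auction for a market only slightly larger than $N$. The auction has three steps.

1. Set aside a small random sample of the bidders.
2. Use the sample and the certifier to fit a sequence of priors.
3. Offer the average of their Bayesian optimal mechanisms to the other bidders, in random order, while supplies last [6, 4].

The sample may be far too small to learn the distribution of types. The proof shows that whenever a prior's optimal mechanism does poorly, either that mechanism or the certifier exposes an error in the prior. Only logarithmically many corrections are then needed. Here are two consequences.

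**Bidders Interested in $k$ Items.** Each bidder has arbitrary preferences over bundles and payments within a private set of $k$ items. Supplies are arbitrary, and so is the linear objective. For a fixed price grid, a polynomial-time truthful auction comes within $\epsilon$ per bidder of the best item pricing once there are $\tilde O(m^{k/2})$ bidders (Corollary 5). The best possible exponent equals that of refuting semirandom $k$-XOR (Corollary 8). Under a standard conjecture it is therefore $k/2$, although $O(m)$ bidders suffice for unlimited supply given exponential time [3].

**Graph Pricing.** Suppose supply is unlimited and values are at most $h$. A polynomial-time auction, truthful for every outcome of its coins, earns a $1-\epsilon$ fraction of the optimal item-pricing profit whenever that profit is at least $h\cdot\tilde O(m)$ (Corollary 6).

To our knowledge, earlier polynomial-time methods for these problems either lose a constant factor or need about $m^k$ bidders. The first kind uses an approximation algorithm inside [3, 4]. The second solves a linear program over all menus of lotteries [7], which can overfit small samples [11].

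Several ideas come from elsewhere. Hartline and Roughgarden [18] ground prior-free benchmarks in Bayesian optima, and Chen, Gravin and Lu [8] characterize the attainable benchmarks for a digital good. In learning theory, improper predictors are known to bypass hard pairwise labeling problems [19, 9], and refutation is known to govern the sample size of efficient learners [10, 5]. Vadhan [25] and Kothari and Livni [20] derive learners from refuters. The hybrid argument of [20] cubes the sample size, which would erase our gain, so we use online tampering in the spirit of [12]. Fitting a model against a sequence of tests follows [24, 17], and including the model's own optimal decisions among the tests follows [14]. A predictor from this literature does not by itself give an auction, since a bidder can misreport the items she wants and items can sell out.

Section 2 gives definitions. Section 3 proves the general equivalence, Section 4 treats item pricing, and Section 5 discusses limitations.

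## 2 Preliminaries

There are $n$ bidders and $m$ commodities. Commodity $j$ has supply $C_j>0$, and $c_j=C_j/n$. An *outcome* $o$ for a bidder is a bundle, containing $x_j(o)$ units of each $j$, together with a nonnegative payment.

A bidder's *type* $\theta$ determines a weak order on outcomes and a *payoff* $p(\theta,o)\in[0,1]$ to the designer, such as scaled profit or welfare. The null outcome has no goods, no payment and payoff zero. For a list of types $S$, let $\hat S$ be its empirical distribution.

Every auction must always respect the supply, and must never give a bidder an outcome that she ranks below null. It is *truthful* if, whatever the others bid, the lottery from a true bid stochastically dominates the lottery from any other bid. No utility function is assumed. It is *universally truthful* if it is truthful for every outcome of its coins.

**Definition 1** *An* offer *$\mu$ is a truthful mechanism for one bidder, ignoring supply. For a distribution $F$ on types, $p(F,\mu)$ and $x_j(F,\mu)$ are its expected payoff and expected use of $j$. Its* estimated payoff *is*
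$$\tilde P(F,\mu)=\frac{p(F,\mu)}{\chi(F,\mu)},\qquad \chi(F,\mu)=\max\Big\{1,\ \max_j \frac{x_j(F,\mu)}{c_j}\Big\}.$$

Menus and lotteries over menus are offers.

**Definition 2** *For a class of offers $\mathcal G$, let $\mathrm{OPT}_{\mathcal G}(S)=\sup_{g\in\mathcal G}\tilde P(\hat S,g)$. Let $\mathrm{Bayes}(F)=\sup_\mu\tilde P(F,\mu)$, taken over all offers. An auction is* $(\beta,\epsilon)$-competitive *if on every $S$ its expected payoff per bidder is at least $\beta\,\mathrm{OPT}_{\mathcal G}(S)-\epsilon$.*

Here $0<\beta\le1$ and $0<\epsilon\le1/2$. The quantity $n\,\mathrm{OPT}_{\mathcal G}(S)$ is the optimal estimated payoff of [4].

**Definition 3 (Certifier)** *A* $(\beta,\epsilon)$-certifier of size $N$ *is a randomized algorithm $A$ with outputs of magnitude $O(1)$. It takes a prior $F$ and a list $S$ of $N$ types, and satisfies:*

1. *$\mathbf E[A(F,S)]\ge\beta\,\mathrm{OPT}_{\mathcal G}(S)$ for all $F$ and $S$.*
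2. *$\mathbf E_{S\sim F^N}[A(F,S)]\le\mathrm{Bayes}(F)+\epsilon$ for all $F$.*

The per-capita supplies $c_j$ stay fixed when the market size changes. The next lemma is the usual ex ante relaxation.

**Lemma 1** *On $S\sim F^n$, a truthful auction has expected payoff at most $\mathrm{Bayes}(F)$ per bidder.*

**Proof:** Let $\mu(\theta)$ be the lottery received by a uniformly random bidder who bids $\theta$ while the others are drawn from $F$. Mixtures preserve stochastic dominance, so $\mu$ is an offer. Feasibility gives $\chi(F,\mu)=1$, and the payoff per bidder is $p(F,\mu)$. □

Write $\langle f,F\rangle=\sum_\theta f(\theta)F(\theta)$. We use the standard maximal inequality: for a finite set $\mathcal H$ of functions into $[-1,1]$ and $S\sim D^N$,
$$\mathbf E\Big[\max_{f\in\mathcal H}\langle f,\hat S-D\rangle\Big]\le\sqrt{2\ln|\mathcal H|/N}.\tag{1}$$
We ignore the routine rounding of reals to polynomially many bits.

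## 3 The General Case

In this section the types $\Theta$ and outcomes $O$ are finite sets given by explicit tables, with $|\Theta|\ge2$. The case of interest is $n\ll|\Theta|$. Let $\rho=\max\{1,\max_{j,o}x_j(o)/c_j\}$. This is a constant when supply grows in proportion to the market. Commodities in unlimited supply are ignored.

**Theorem 1** *Let $\mathcal G$ be any class of offers.*

1. *A truthful $(\beta,\epsilon)$-competitive auction for $n$ bidders gives a $(\beta,\epsilon)$-certifier of size $n$ that runs it once.*
2. *A $(\beta,\epsilon)$-certifier of size $N\ge2(\rho/\epsilon)^2\ln(m+1)$ gives a truthful $(\beta,9\epsilon)$-competitive auction for every*
$$n\ \ge\ \mathrm{poly}(\rho/\epsilon)\cdot(N+\ln|\Theta|)\ln|\Theta|.$$
*Its running time and number of calls to the certifier are polynomial in $n$, $m$, $|\Theta|$ and $|O|$.*

A $\beta$-approximate pricing algorithm is one source of certifiers. It suffices to output the estimated payoff of the offer found, since condition 2 then follows from (1) for $N=O((\rho/\epsilon)^2\ln(2m|\mathcal G|))$. This is the route of [3, 4]. Section 4 builds certifiers in cases where no such algorithm is available.

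Section 3.1 shows how to compute a good offer from samples, using a lemma proved in Section 3.2. Section 3.3 turns that offer into an auction.

### 3.1 Fitting an Offer to the Sample

We will use the fitting procedure twice, so we state it abstractly. The set $\mathcal L$ below plays the role of shadow prices for the supply.

**Definition 4** *A* design problem *consists of*

- *finite sets $\Theta$ and $\mathcal L$, a compact convex set $K$, and a subset $\mathcal G\subseteq K$;*
- *functions $u_{\mu,\lambda}:\Theta\to[-1,1]$ for $\mu\in K$ and $\lambda\in\mathcal L$, affine in $\mu$;*
- *constants $\kappa_\lambda\ge0$, at least one of which is zero.*

*Its values are*
$$V(F,\mu)=\min_{\lambda\in\mathcal L}\big(\langle u_{\mu,\lambda},F\rangle+\kappa_\lambda\big),\qquad V^*(F)=\max_{\mu\in K}V(F,\mu),\qquad V_{\mathcal G}(F)=\sup_{g\in\mathcal G}V(F,g).$$
*A certifier for it is as in Definition 3, with $V_{\mathcal G}(\hat S)$ and $V^*(F)$ in place of $\mathrm{OPT}_{\mathcal G}(S)$ and $\mathrm{Bayes}(F)$.*

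The value $V$ lies in $[-1,1]$ and is concave in $\mu$. Changing one of the $N$ entries of $S$ changes $V_{\mathcal G}(\hat S)$ by at most $2/N$.

**Definition 5 (FIT)** *Given a certifier and samples from an unknown distribution $D$ on $\Theta$, let $F_1$ be uniform. For $r=1,\dots,R$:*

1. *Compute $\mu_r\in K$ maximizing $V(F_r,\cdot)$.*
2. *Run the procedure of Lemma 2 (below) with prior $F_r$, obtaining at most $N|\Theta|$ subsets of $\Theta$. Let $\mathcal H_r$ contain $\pm\mathbf 1_H$ for each such subset $H$, and $-u_{\mu_r,\lambda}$ for each $\lambda\in\mathcal L$.*
3. *Draw $s_0$ fresh samples, with empirical distribution $\hat D$. Choose $f_r\in\mathcal H_r$ maximizing $\langle f,\hat D-F_r\rangle$.*
4. *Set $F_{r+1}(\theta)\propto F_r(\theta)\exp(\xi f_r(\theta))$, where $\xi=\sqrt{2\ln|\Theta|/R}$.*

*Output $\bar\mu=\frac1R\sum_r\mu_r$.*

**Theorem 2** *Given a $(\beta,\epsilon)$-certifier of size $N\ge2\epsilon^{-2}\ln|\mathcal L|$, one can choose $R$ and $s_0$ so that* FIT *uses $s=O(\epsilon^{-12}(N+\ln|\Theta|)\ln|\Theta|)$ samples and, for every $D$,*
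$$\mathbf E[V(D,\bar\mu)]\ge\beta V_{\mathcal G}(D)-6\epsilon.$$

**Proof:** Let $B=\beta\,\mathbf E_{S\sim D^N}[V_{\mathcal G}(\hat S)]$. Applying (1) to the functions $-u_{g,\lambda}$, for each fixed $g$, gives $B\ge\beta V_{\mathcal G}(D)-\epsilon$.

Call round $r$ *bad* if $V(D,\mu_r)<B-3\epsilon$. Let $a_r=\max_{f\in\mathcal H_r}\langle f,D-F_r\rangle$, which is nonnegative. We claim that in a bad round the expectation of $a_r$, given the earlier rounds, is at least $\epsilon^2/96$. There are two cases.

- Suppose $V^*(F_r)>B-2\epsilon$. Then $V(F_r,\mu_r)>V(D,\mu_r)+\epsilon$. For the $\lambda$ attaining $V(D,\mu_r)$ we get $\langle-u_{\mu_r,\lambda},D-F_r\rangle>\epsilon$.
- Suppose $V^*(F_r)\le B-2\epsilon$. Then the certifier has mean at most $B-\epsilon$ on $F_r^N$. By Lemma 2, $a_r>\epsilon/24$ with probability at least $\epsilon/4$.

By (1), the choice in step 3 satisfies
$$\mathbf E\langle f_r,D-F_r\rangle\ge\mathbf E[a_r]-\zeta,\qquad \zeta=\sqrt{2\ln(2N|\Theta|+|\mathcal L|)/s_0}.$$
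The regret bound for multiplicative weights gives, on every run,
$$\sum_r\langle f_r,D-F_r\rangle\le\frac{\ln|\Theta|}{\xi}+\frac{\xi R}{2}=\sqrt{2R\ln|\Theta|}.$$
Choose $R$ and $s_0$ so that $\zeta$ and $\sqrt{2\ln|\Theta|/R}$ are each at most $\epsilon^3/192$. The expected fraction of bad rounds is then at most $\epsilon$. Since $V$ is concave and lies in $[-1,1]$, we get $\mathbf E[V(D,\bar\mu)]\ge B-5\epsilon$. The number of samples is $R(N+s_0)$. □

### 3.2 The Replacement Procedure

A certifier distinguishes between lists of $N$ bidders. We need a test on a single bidder whose advantage does not shrink with $N$. Let $B$ be as in the proof above.

**Lemma 2** *Let $F$ have full support. There is a procedure that draws $N$ samples from $D$, makes polynomially many calls to $A$, and lists at most $N|\Theta|$ subsets of $\Theta$, with the following guarantee. If $\mathbf E_{S\sim F^N}[A(F,S)]\le B-\epsilon$, then with probability at least $\epsilon/4$ some listed set $H$ has $|D(H)-F(H)|>\epsilon/24$.*

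**Proof:** Let $\eta=\epsilon/24$. We draw a sample from $D$ and replace a few of its entries so as to keep the certifier's output low. If no listed set separates $D$ from $F$, this succeeds and contradicts condition 1 of Definition 3.

*Step 1.* For $t=1,\dots,N$, suppose $\theta'_1,\dots,\theta'_{t-1}$ have been chosen. Let $\Phi_t(\theta)$ be the expected output of $A$ on the list $\theta'_1,\dots,\theta'_{t-1},\theta$ followed by $N-t$ fresh draws from $F$. By simulation, compute estimates with $\mathbf E\|\hat\Phi_t-\Phi_t\|_\infty\le\epsilon/(8N)$. This takes $O(N^2\epsilon^{-2}\ln|\Theta|)$ calls for each $\theta$, and no samples from $D$.

Sort $\Theta$ by decreasing $\hat\Phi_t$ and list all prefixes of this order. Lay the types along $[0,1]$ in the same order, giving $\theta$ an interval of length $F(\theta)$. Draw $\theta_t\sim D$ and a uniform point $U_t$ in its interval. If $U_t\le2\eta$, let $\theta'_t$ be the last type in the order. Otherwise let $\theta'_t=\theta_t$.

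*Step 2.* Call $t$ *quiet* if every prefix $H$ at time $t$ has $|D(H)-F(H)|\le\eta$. This is determined before $\theta_t$ is drawn. Condition on the history up to that draw, and suppose $t$ is quiet.

The function $y\mapsto\mathbf{Pr}[U_t\le y]$ interpolates linearly between the points $(F(H),D(H))$, so it is within $\eta$ of $y$ everywhere. In particular, the replacement probability lies in $[\eta,3\eta]$. For every proper prefix $H$ it follows that
$$\mathbf{Pr}[\theta'_t\in H]=\mathbf{Pr}[2\eta<U_t\le F(H)]\le F(H).$$
Since $\hat\Phi_t$ decreases along the order, $\mathbf E[\hat\Phi_t(\theta'_t)]\le\langle\hat\Phi_t,F\rangle$. Hence
$$\mathbf E[\Phi_t(\theta'_t)]\le\langle\Phi_t,F\rangle+2\|\hat\Phi_t-\Phi_t\|_\infty.\tag{2}$$

*Step 3.* Let $S'$ agree with $(\theta'_t)$ before the first time that is not quiet, and consist of fresh draws from $F$ from that time on. Consider the expected output of $A$ on the first $t$ entries of $S'$ followed by fresh draws from $F$. By (2), it grows by at most $\epsilon/(4N)$ each time $t$ increases. Thus
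$$\mathbf E[A(F,S')]\le B-3\epsilon/4.$$

Let $\pi$ be the probability that some time is not quiet. The list $S'$ differs from $(\theta_t)\sim D^N$ in an expected fraction at most $3\eta+\pi$ of its entries. Condition 1 holds for every list, so
$$\mathbf E[A(F,S')]\ge\beta\,\mathbf E[V_{\mathcal G}(\hat S')]\ge B-6\eta-2\pi.$$
Together these give $\pi\ge\epsilon/4$. □

### 3.3 Analyzing the Actual Payoff

**Proof:** (of Theorem 1) For part 1, output $\epsilon$ plus the auction's payoff per bidder. Competitiveness gives condition 1 and Lemma 1 gives condition 2.

For part 2, let $K$ be the set of all offers. It is a polytope, with one incentive constraint for each pair of types and each outcome. Let $\mathcal L$ contain $0$ and the vectors $\mathbf e_j/c_j$, and put
$$u_{\mu,\lambda}(\theta)=\frac{p(\theta,\mu)-\lambda\cdot x(\theta,\mu)}{\rho},\qquad\kappa_\lambda=\frac{\lambda\cdot c}{\rho}.$$
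Then $\rho V=p-(\chi-1)\le p/\chi=\tilde P$, and step 1 of FIT is a linear program.

Write $t\mu$ for the offer that runs $\mu$ with probability $t$ and otherwise gives the null outcome. We have $\max_{t\in[0,1]}\rho V(F,t\mu)=\tilde P(F,\mu)$, attained at $t=1/\chi(F,\mu)$. After closing $\mathcal G$ under this operation, we therefore have $\rho V_{\mathcal G}(\hat S)=\mathrm{OPT}_{\mathcal G}(S)$ and $\rho V^*=\mathrm{Bayes}$. So $A/\rho$ is a $(\beta,\epsilon/\rho)$-certifier for this design problem.

The auction draws $s$ bidders uniformly with replacement and runs FIT on their bids, so that $D=\hat S$. These bidders receive the null outcome. The bound on $n$ ensures $s\le\epsilon n$, and Theorem 2 gives
$$\mathbf E[\tilde P(\hat S,\bar\mu)]\ge\beta\,\mathrm{OPT}_{\mathcal G}(S)-6\epsilon.$$

The other bidders arrive at independent uniform times in $[0,1]$ and are served by $\bar\mu$. The sale closes when some commodity $j$ has less than $\rho c_j$ left, so it is feasible. An unsampled bidder's bid affects neither $\bar\mu$ nor whether the sale is open when she arrives. Hence the auction is truthful.

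Fix the sample and $\bar\mu$, and let $t^*=(1-\epsilon)/\chi(\hat S,\bar\mu)$. The demand for $j$ arriving by time $t^*$ is a sum of at most $n$ independent terms in $[0,\rho c_j]$, with mean at most $(1-\epsilon)C_j$. For our $n$ we have $\rho c_j\le\epsilon C_j/2$. By Hoeffding's inequality, the sale closes before $t^*$ with probability at most $m\exp(-\epsilon^2n/(2\rho^2))\le\epsilon$. The expected payoff is therefore at least
$$t^*\big(n\,p(\hat S,\bar\mu)-s\big)-\epsilon n\ \ge\ n\big(\tilde P(\hat S,\bar\mu)-3\epsilon\big).\qquad\square$$

## 4 Item Pricing

We now allow infinitely many types and arbitrary integer supplies, with no dependence on $\rho$. Bundles are sets of items, and unlimited supply means $C_j=n$. Fix $k\ge2$; hidden constants may depend on it.

A bidder is *$k$-local* if she has a private set $T$ of $k$ items such that she weakly prefers $(X\cap T,y')$ to $(X,y)$, for every bundle $X$ and all payments $y'\le y$. In words, other items are useless to her and paying less never hurts. This covers single-minded and unit-demand bidders on at most $k$ items, with or without budgets.

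Let $Q\subset[0,\infty]$ be a set of $q$ prices that includes $\infty$, meaning "not for sale". The class $\mathcal G$ consists of all lotteries over pricings in $Q^m$. At prices $a\in Q^{T_i}$, bidder $i$ has a favorite bundle $X_i(a)\subseteq T_i$, with ties broken by a fixed rule. Its payoff is $p_i(a)\in[0,1]$.

### 4.1 Pseudo-Pricings

**Definition 6** *A* pseudo-pricing *$\mu$ specifies a distribution $\mu_T$ on $Q^T$ for every set $T$ of at most $k$ items, such that $\mu_{T'}$ is the marginal of $\mu_T$ whenever $T'\subseteq T$.*

*To* sell by $\mu$*, let the bidders arrive at independent uniform times in $[0,1]$. A bidder who reports $T$ gets fresh prices $a\sim\mu_T$, and receives her favorite subset of $T$ among the items in stock.*

The pseudo-pricings form the Sherali–Adams polytope [23], which has size $(mq)^{O(k)}$. It contains $\mathcal G$ and is usually larger. For example, each pair out of three items can be priced $(0,1)$ or $(1,0)$ with equal probability, which no lottery over pricings achieves. No single bidder can exploit this inconsistency.

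**Lemma 3** *Selling by a pseudo-pricing is truthful.*

**Proof:** The stock that a bidder finds does not depend on her bid. Suppose her set is $T$ and she reports $T'$. Couple $a\sim\mu_T$ and $a'\sim\mu_{T'}$ so that they agree on $T\cap T'$. If the false bid wins $X\subseteq T'$, then the true bid could have bought $X\cap T$ for no more money. So the true bid does at least as well at every point of the coupling. □

### 4.2 Selling While Supplies Last

With many items and a small sample, some items may sell out early. We cannot close the sale at that point, as [4] and Section 3.3 do. Bidders who miss their first choice will switch, which can exhaust further items. The next lemma bounds this cascade. Let
$$L=\lceil3k\ln(1/\epsilon)\rceil,\qquad\Lambda=3\cdot2^L=\epsilon^{-O(k)}.$$

**Lemma 4** *Sell by $\mu$ to at most $n$ bidders. Let $P$ and $r_j$ be the expected total payoff and demand for $j$ if supply were unlimited, and let $\Delta=\sum_j(r_j-C_j)^+$. The expected actual payoff is at least*
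$$P-\Lambda\Delta-\epsilon n-\Lambda L\sqrt{kmn}.$$

**Proof:** Let $t_l=1-(1+\frac1{2k})^{-l}$. Then $t_l-t_{l-1}=(1-t_l)/(2k)$ and $t_L\ge1-\epsilon$.

Let $n_j(t)$ count the bidders arriving by time $t$ whose first choice contains $j$. It is a sum of independent indicators with mean $r_jt$. Put $Y=\sum_j\sum_{l=1}^L|n_j(t_l)-r_jt_l|$. Since $\sum_jr_j\le kn$,
$$\mathbf E[Y]\le L\sum_j\sqrt{r_j}\le L\sqrt{kmn}.$$

A bidder is *displaced* if part of her first choice is sold out when she arrives. Let $d_l$ count the bidders displaced by time $t_l$. Let $J_l$ be the set of items sold out by then, and let $\sigma_l=\sum_{j\in J_l}r_j$. Each unit of these items went either to a first choice or to a displaced bidder, so
$$\sigma_l-\Delta\le\sum_{j\in J_l}C_j\le t_l\sigma_l+Y+kd_l.$$
A bidder displaced during $(t_{l-1},t_l]$ has a first choice that meets $J_l$. Therefore
$$d_l-d_{l-1}\le(t_l-t_{l-1})\sigma_l+Y\le\frac{\Delta+Y+kd_l}{2k}+Y.$$
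This gives $d_l\le2d_{l-1}+3(\Delta+Y)$, and hence $d_L\le\Lambda(\Delta+Y)$.

The first choices of the bidders arriving by $t_L$ have expected payoff $t_LP\ge P-\epsilon n$. Each displacement costs at most $1$. □

### 4.3 From Refuters to Auctions

A $k$-XOR formula $\psi$ on $M$ variables is a list of $k$-sets $e_1,\dots,e_N\subseteq[M]$, possibly repeated, with signs $b_i\in\{\pm1\}$. Write $z_e=\prod_{v\in e}z_v$ and
$$\mathrm{val}(\psi)=\max_{z\in\{\pm1\}^M}\frac1N\sum_ib_iz_{e_i}.$$

**Definition 7** *A* $\gamma$-refuter *is a randomized algorithm with outputs of magnitude $O(1)$ whose expected output is*

1. *at least $\mathrm{val}(\psi)$ on every formula, and*
2. *at most $\gamma$ for every list of sets, when the signs are independent and uniform.*

**Theorem 3 (Guruswami, Kothari and Manohar [16])** *For $2k\le\ell\le M$ and $N\ge M(M/\ell)^{k/2-1}\,\mathrm{poly}(\ln M,1/\gamma)$, there is a $\gamma$-refuter running in time $M^{O(\ell)}\mathrm{poly}(N)$.*

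Appendix A derives this form from the published statement.

**Theorem 4** *There are $\gamma=(\epsilon/q)^{O(k)}$ and $M=O(mq)$ with the following property. A $\gamma$-refuter for $N$ constraints on $M$ variables gives a truthful $(1,4\epsilon)$-competitive auction for $k$-local bidders, for all supplies and every*
$$n\ge(q/\epsilon)^{O(k)}(N+m)\ln m.$$
*Its running time and number of calls to the refuter are polynomial in $n$ and $(mq)^k$.*

**Proof:** Let $Z=(k+1)q^k$ and $\gamma=\epsilon/(12Z\Lambda)$. Averaging a refuter over blocks gives a refuter for any multiple of $N$, so we may assume $N\ge m/\gamma^2$.

*Step 1: the design problem.* Let $\Theta$ consist of a symbol $\bot$ and all triples $(T,a,\tau)$ with $T=\{j_1<\dots<j_k\}$, $a\in Q^T$ and $\tau\in\{0,\dots,k\}$.

To sample from $D$, choose a bidder $i$, prices $a\in Q^{T_i}$ and an index $\tau$, all uniformly. If $\tau=0$, keep $(T_i,a,\tau)$ with probability $p_i(a)$. If $\tau\ge1$, keep it when $j_\tau\in X_i(a)$. A triple that is not kept becomes $\bot$.

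Let $K$ be the pseudo-pricings and let $\mathcal L=\{0,1\}^m$. Put $\kappa_\lambda=\lambda\cdot c/Z$, $u_{\mu,\lambda}(\bot)=0$, and
$$u_{\mu,\lambda}(T,a,0)=\frac{\mu_T(a)}{\Lambda},\qquad u_{\mu,\lambda}(T,a,\tau)=-\lambda_{j_\tau}\mu_T(a)\quad(\tau\ge1).$$
Then
$$Z\Lambda\,V(D,\mu)=p(\hat S,\mu)-\Lambda\sum_j\big(x_j(\hat S,\mu)-c_j\big)^+.\tag{3}$$
Mixing an offer with the all-$\infty$ pricing shows that $Z\Lambda V_{\mathcal G}(D)\ge\mathrm{OPT}_{\mathcal G}(S)$. Optimization over $\lambda$ separates by coordinate, so steps 1 and 3 of FIT take polynomial time.

*Step 2: pricings as assignments.* Create a variable for each tuple in $[k]\times[m]\times Q\times\{0,\dots,k\}$. Associate with $\theta=(T,a,\tau)$ the $k$-set
$$e(\theta)=\{(l,j_l,a_{j_l},\tau):l\in[k]\},$$
and let $e(\bot)$ consist of $k$ further variables.

Fix a pricing $g\in Q^m$ and $\lambda\in\mathcal L$. Give the variable $(l,j,y,\tau)$ the value $\mathbf 1[g_j=y]$, multiplied by $-\lambda_j$ if $l=\tau$, and by $1/\Lambda$ if $(l,\tau)=(1,0)$. Give the further variables the value $0$. The product over $e(\theta)$ is then $u_{g,\lambda}(\theta)$.

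A multilinear function on $[-1,1]^M$ attains its maximum at a vertex. So for every prior $F$ and list $S'\in\Theta^N$,
$$\langle u_{g,\lambda},\hat S'-F\rangle\le\delta:=\max_{z\in\{\pm1\}^M}\sum_\theta\big(\hat S'(\theta)-F(\theta)\big)z_{e(\theta)}.$$
By linearity this holds for all $g\in\mathcal G$. Taking the $\lambda$ that attains $V(F,g)$ gives $V(\hat S',g)\le V(F,g)+\delta$. Thus $V_{\mathcal G}(\hat S')\le V^*(F)+\delta$.

*Step 3: the certifier.* Given $F$ and $S'=(\theta_1,\dots,\theta_N)$, draw uniform signs $b_i$. If $b_i=1$, put $e_i=e(\theta_i)$. Otherwise put $e_i=e(\theta)$ for a fresh $\theta\sim F$. Output $V^*(F)$ plus twice the refuter's output on this formula $\psi$.

For the $z$ attaining $\delta$, the mean of $\frac1N\sum_ib_iz_{e_i}$ is $\delta/2$. Hence $\mathbf E[\mathrm{val}(\psi)]\ge\delta/2$, which gives condition 1. If $S'\sim F^N$, the sets are independent of the signs, which gives condition 2. This is a $(1,2\gamma)$-certifier.

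*Step 4: the auction.* Run FIT, give the sampled bidders the null outcome, and sell to the rest by $\bar\mu$. By Lemma 3 this is truthful.

By Theorem 2, the expectation of (3) at $\bar\mu$ is at least $\mathrm{OPT}_{\mathcal G}(S)-\epsilon$. The bound on $n$ ensures $s\le\epsilon n$ and $\Lambda L\sqrt{kmn}\le\epsilon n$. Removing the sampled bidders lowers $P$ by at most $s$ and does not raise $\Delta$. Lemma 4 completes the proof. □

Combining Theorems 3 and 4 gives an unconditional result.

**Corollary 5** *For $2k\le\ell\le m$, there is a truthful $(1,\epsilon)$-competitive auction for $k$-local bidders and arbitrary supplies, running in time $(mq)^{O(\ell)}\mathrm{poly}(n)$, whenever*
$$n\ge m\,(m/\ell)^{k/2-1}\,\mathrm{poly}(q,\ln m,1/\epsilon).$$
*In particular, $m^{k/2}\,\mathrm{poly}(q,\ln m,1/\epsilon)$ bidders suffice in polynomial time.*

For profit under unlimited supply, the guarantee can be made multiplicative and the prices unrestricted. The proof is in Appendix B.

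**Corollary 6** *Let supply be unlimited, and let the bidders be $k$-local and quasi-linear with values in $[0,h]$, for a known $h$. Let $\Pi$ be the optimal profit over all nonnegative item prices. A polynomial-time truthful auction has expected profit at least $(1-\epsilon)\Pi$ whenever*
$$\Pi/h\ge m^{k/2}\,\mathrm{poly}(\ln(mn),1/\epsilon).$$
*For single-minded bidders it can be made universally truthful.*

For $k=2$ the dependence on $m$ is optimal up to logarithms, even with unbounded computation. If $m$ bidders each want a different item, at value $1$ or $2$ with equal probability, the best pricing earns $3m/2$ on average. No truthful auction earns more than $m$.

### 4.4 From Auctions to Refuters

**Theorem 7** *Consider $n$ single-minded bidders, with values at most $2k$ for bundles of $k$ out of $m$ items in unlimited supply. Suppose an auction is truthful in expectation, and on every input its expected profit is at least that of the best pricing in $\{1,2\}^m$ minus $\epsilon n$. Then one run of it gives an $8\epsilon$-refuter for $n$ constraints on $m$ variables.*

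**Proof:** Given $\psi$, let bidder $i$ want $e_i$. Draw her value $v_i\in\{0\}\cup\{k,\dots,2k\}$ independently, with
$$\mathbf{Pr}[v_i\ge t]=\frac{k/2+(-1)^tb_i/8}{t},\qquad t=k,\dots,2k.$$
These numbers lie in $(0,1)$, and they are nonincreasing because $2t+1\le4k$ for $t<2k$. Run the auction and output $8(\text{profit}/n-k/2+\epsilon)$.

Given an assignment $z$, price item $j$ at $1$ if $z_j=-1$ and at $2$ otherwise. The price $t$ of $e_i$ satisfies $(-1)^t=z_{e_i}$, so bidder $i$ pays $k/2+b_iz_{e_i}/8$ in expectation. Hence the expected output is at least $\mathrm{val}(\psi)$.

If the signs are uniform, the values are independent with $\mathbf{Pr}[v_i\ge t]=k/(2t)$. Let $w(t)$ and $y(t)$ be a bidder's winning probability and expected payment at value $t\ge k$, and set $w(k-1)=y(k-1)=0$. Individual rationality and truthfulness give $y(t)-y(t-1)\le t\,(w(t)-w(t-1))$. Her expected payment is therefore
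$$\sum_{t=k}^{2k}\frac{k}{2t}\big(y(t)-y(t-1)\big)\le\frac k2.$$
So the expected output is at most $8\epsilon$. □

Theorems 4 and 7 together give an exact correspondence between exponents.

**Corollary 8** *For every $k\ge2$ and $\alpha\ge1$, the following are equivalent.*

1. *For every constant $\gamma>0$, there is a polynomial-time $\gamma$-refuter for $k$-XOR with $\tilde O(M^\alpha)$ constraints.*
2. *For every constant $\epsilon>0$ and finite $Q$, there is a polynomial-time truthful $(1,\epsilon)$-competitive auction for $k$-local markets that needs only $\tilde O(m^\alpha)$ bidders.*

It is a standard conjecture that, with $M^{\alpha}$ random constraints and $\alpha<k/2$, no polynomial-time algorithm distinguishes uniform signs from noisy parities of a hidden assignment with constant advantage. See [1] for assumptions of this kind and [21] for the matching sum-of-squares lower bound. Under this conjecture, the exponent in Corollary 5 is optimal.

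## 5 Conclusions, Discussion and Open Problems

Hardness of pricing does not imply hardness of mechanism design. The computational problem that corresponds to designing a prior-free auction is certification. For item pricing with local bidders, that problem is the refutation of XOR formulas.

**The Role of Lotteries.** Apart from the single-minded case of Corollary 6, our auctions are truthful in the sense of stochastic dominance, whereas those of [3, 4] are universally truthful. This difference cannot be removed in general, as we prove in Appendix C.

**Theorem 9** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is an $\epsilon>0$ such that, at any market size polynomial in $m$, no polynomial-time universally truthful auction is $(1,\epsilon)$-competitive in profit with item pricing for $2$-local unit-demand bidders.*

**Open Problems.** Our polynomial factors are large, and we have not optimized them. Under limited supply our guarantees are additive; it would be useful to know when they can be made multiplicative. Theorem 1 also takes time polynomial in the number of types. Can that dependence be replaced by access to an algorithm for Bayesian mechanism design?

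## A The Form of the Refuter

Theorem 1.5 of [16] (formally, Theorem 5.1) gives an $M^{O(\ell)}$-time algorithm that always outputs a number in $[\mathrm{val}(\psi),1]$. Given at least $N_0=M(M/\ell)^{k/2-1}\mathrm{poly}(\ln M/\gamma)$ distinct sets and uniform signs, its output is at most $\gamma$ with probability at least $0.99$.

Let $t=\lceil\ln(1/\gamma)\rceil$, and enlarge $N_0$ so that $N_0\ge t^2/\gamma^2$. Given at least $tN_0$ distinct sets, split the constraints at random into $t$ nearly equal parts. Output $\gamma$ plus the smallest of the $t$ bounds. The value of a fixed optimal assignment on each part differs from $\mathrm{val}(\psi)$ by at most $N_0^{-1/2}\le\gamma/t$ in expectation. So the expected output is at least $\mathrm{val}(\psi)$. For uniform signs the parts are independent given the split, and the expected output is at most $2\gamma+0.01^t\le3\gamma$.

Now allow repetitions. For a set that occurs at least $\gamma^{-2}$ times, bound its contribution by the absolute value of the sum of its signs. For uniform signs, this has mean at most $\gamma$ times the multiplicity. Divide the other constraints into at most $\gamma^{-2}$ layers of distinct sets. Apply the previous paragraph to layers of size at least $tN_0$, and bound each smaller layer by its size. For $N\ge tN_0/\gamma^3$, the normalized total is a $5\gamma$-refuter. □

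## B Proof of Corollary 6

Scale so that $h=1$. We may assume $\Pi\ge1$ and $\epsilon\le1/8$.

*Step 1: rounding prices.* We use the standard device of discounting before rounding. Let $\xi=\epsilon^2/(kn)$. Let $Q$ contain $0$, $\infty$, and the nonnegative powers of $1-\epsilon^2$ that are at least $\xi$, so that $q=O(\epsilon^{-2}\ln(n/\epsilon))$.

In an optimal pricing $g$, replace prices above $1$ by $\infty$. For the other items, round $(1-\epsilon)g_j$ down to $g'_j\in Q$. Then
$$\epsilon g_j\le g_j-g'_j\le(\epsilon+\epsilon^2)g_j+\xi.$$
Suppose a bidder buys $X$ under $g$ and $X'$ under $g'$. Adding her two optimality conditions gives $(g-g')(X')\ge(g-g')(X)$. Hence $g(X')\ge(g(X)-k\xi/\epsilon)/(1+\epsilon)$, and so $g'(X')\ge(1-2\epsilon)g(X)-2\epsilon/n$. The best pricing in $Q^m$ therefore earns $\Pi'\ge(1-4\epsilon)\Pi$.

*Step 2: a multiplicative bound.* Let $W=\sum_i\sum_{a\in Q^{T_i}}p_i(a)$. A uniformly random pricing earns $Wq^{-k}$, so $\Pi'\le W\le q^k\Pi'$.

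Use the design problem and certifier of Theorem 4, with $\mathcal L=\{0\}$, $\Lambda=1$ and $\gamma=\epsilon q^{-k}/15$. Let $D'$ be $D$ conditioned on the triples with $\tau=0$. Then $W\cdot V(D',\mu)$ is the expected profit of $\mu$ on all the bidders.

Draw $\lceil\gamma n\rceil$ samples from $D$ and retain the triples with $\tau=0$. These are independent draws from $D'$, and their expected number is at least $\gamma W/Z$. By Theorem 3, the assumption on $\Pi$ and a Chernoff bound, there are enough of them to run FIT with probability at least $1-\gamma$. If there are not, sell nothing. Otherwise sell by $\bar\mu$ to the unsampled bidders.

In expectation, FIT loses at most $12\gamma W$. A shortage of samples loses at most $\gamma W$, and excluding the sampled bidders loses at most $2\gamma W$. The total is at most $\epsilon\Pi'$. Rescaling $\epsilon$ gives the claim.

*Step 3: single-minded bidders.* Draw one uniform $U\in(0,1)$. Price each set $T$ of at most $k$ items at the $U$-quantile of $\sum_{j\in T}a_j$ under $\bar\mu_T$, and post this menu. For every outcome of the coins, each unsampled bidder faces a menu that is independent of her bid.

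Consistency of the marginals makes supersets at least as expensive. A bidder therefore buys her own set exactly when its price is at most her value, and her expected payment is unchanged. □

## C Proof of Theorem 9

The vertex cover reduction of [15] shows that unlimited-supply pricing is APX-hard when each bidder wants any one of at most two items, at a value of $1$ or $2$. Let $F$ be uniform on the bidders of such an instance. Let $\Pi\ge1$ be its optimal profit per bidder, which is attained in $\{1,2\}^m$. On $S\sim F^n$, a $(1,\epsilon)$-competitive auction earns at least $\Pi-O(\epsilon)$ per bidder.

Draw the auction's coins, a uniform position $i$, and the other bids. By universal truthfulness, position $i$ faces a fixed menu. Let $g_j$ be the infimum of its prices for bundles containing $j$. For each $j$, run the auction with $i$ bidding $1+\epsilon$ for item $j$ alone. Set $g'_j=1$ if she wins it and $g'_j=2$ otherwise. Then $g_j\le1$ implies $g'_j=1$, which in turn implies $g_j\le1+\epsilon$.

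A bidder of value $1$ who pays anything under the menu pays $1$ under $g'$. A bidder of value $2$ either pays $2$ under $g'$, or pays $1$ there and at most $1+\epsilon$ under the menu. Thus $g'$ earns at least $\Pi-O(\epsilon)$ on $F$ in expectation. For small $\epsilon$, Markov's inequality turns this into a randomized polynomial-time algorithm that beats the hardness threshold. □
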